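# Forgetting One Atom at a Time under Strong Persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

A single atom can be forgotten from a propositional answer set program by a syntactic operator that is strongly persistent whenever a strongly persistent result exists. The operator can be applied repeatedly, but the outcome may then differ from that of forgetting all the atoms simultaneously. We ask for which orders of the atoms the two agree.

We show that deciding whether they agree for a given order, for some order, or for every order is PSPACE-complete. This holds already for normal programs from which all atoms but one are forgotten, where a strongly persistent result always exists. We then determine, for each dependency graph, exactly which orders are correct for all programs conforming to it. Finally, we show that adding one temporary atom and two rules per forgotten atom makes every order correct, provided the temporary atoms are forgotten last.

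## 1 Introduction

Forgetting removes atoms from a knowledge base while keeping what it says about the others. In Answer Set Programming (ASP), the standard for doing so is *strong persistence* (Knorr and Alferes 2014): the answer sets must be preserved, up to the forgotten atoms, whichever rules over the remaining atoms are added. This cannot always be achieved. A criterion $\Omega$ identifies the instances where it cannot, and a semantically defined class of operators, $\mathsf F_{\mathsf{SP}}$, achieves it on all other instances (Gonçalves et al. 2016). See Gonçalves et al. (2023) for a survey.

Berthold et al. (2019a) gave a syntactic operator $\mathsf f_{SP}$ with this semantics for one atom. An advantage they stress is that its output is again a legal input, so that it can be iterated. Iteration, however, need not agree with simultaneous forgetting (cf. Gonçalves et al. 2020; Berthold 2022). Consider forgetting $q$ and $s$ from

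$$q\leftarrow not\ not\ q\qquad s\leftarrow q\qquad s\leftarrow a\qquad a\leftarrow s,\ not\ q .$$

Starting with $s$ gives the empty program, which is strongly persistent. Starting with $q$ gives, up to strong equivalence, $a\leftarrow not\ not\ a$. This has the answer set $\{a\}$, although no answer set of the original program contains $a$.

So in which order should atoms be forgotten? Call an order *exact* if it agrees with simultaneous forgetting. In this paper, we establish the following for propositional programs.

- **Exactness is hard to decide.** Whether a given order, some order, or every order is exact is PSPACE-complete, even for normal programs with one remaining atom. In comparison, deciding $\Omega$ is $\Sigma^P_3$-complete (Gonçalves et al. 2017). Moreover, for two or more atoms, any set of orders is the set of exact orders of some program.
- **The dependency graph gives a sharp criterion.** We characterize the orders that are exact for all programs conforming to a graph. If no head contains two atoms to be forgotten, such an order exists precisely when, within each strongly connected component, the even cycles through negation have a common atom.
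- **Iteration can always be repaired.** After adding temporary complements of the atoms to be forgotten, every order that forgets the complements last is exact. So $\mathsf f_{SP}$ suffices to forget any set of atoms with strong persistence whenever that is possible.

Sec. 2 fixes notation. Sec. 3.1 describes iterated forgetting as a game and settles its complexity, Sec. 3.2 gives the graph criterion, and Sec. 3.3 the repair. Related work and conclusions follow in Secs. 4 and 5. The proofs are in the appendix.

## 2 Preliminaries

A *program* over a finite signature $\Sigma$ is a finite set of rules $r$ of the form

$$H(r)\leftarrow B^+(r),\ not\ B^-(r),\ not\ not\ B^{--}(r),$$

where the four components are subsets of $\Sigma$ and the head is read disjunctively. A program is *normal* if $|H(r)|\le 1$ and $B^{--}(r)=\emptyset$ for all its rules. In particular, normal programs may contain constraints.

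The reduct $P^Y$ contains $H(r)\leftarrow B^+(r)$ for each $r\in P$ with $B^-(r)\cap Y=\emptyset$ and $B^{--}(r)\subseteq Y$. For $X\subseteq Y\subseteq\Sigma$, the pair $\langle X,Y\rangle$ is an *HT-model* of $P$, written $\langle X,Y\rangle\models P$, if $Y\models P$ and $X\models P^Y$ classically. A set $Y$ is an *answer set*, written $Y\in\mathcal{AS}(P)$, if $\langle X,Y\rangle\models P$ holds for $X=Y$ and for no other $X$. Strong equivalence, $\equiv$, is equality of HT-models (Lifschitz et al. 2001). We write $\mathcal M_{\parallel V}$ for $\{M\setminus V: M\in\mathcal M\}$.

A program $Q$ over $\Sigma\setminus V$ is a *strongly persistent result* for $\langle P,V\rangle$ if $\mathcal{AS}(Q\cup R)=\mathcal{AS}(P\cup R)_{\parallel V}$ for all programs $R$ over $\Sigma\setminus V$. For $Y\subseteq\Sigma\setminus V$ and $A\subseteq V$, let

$$R^{Y,A}_{P,V}=\{X\setminus V:\langle X,Y\cup A\rangle\models P\},$$

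$$Rel^Y_{P,V}=\{A\subseteq V: Y\cup A\models P\text{ and }\langle Y\cup A',Y\cup A\rangle\not\models P\text{ for all }A'\subset A\}.$$

The members of $Rel^Y_{P,V}$ are called *relevant*. The instance $\langle P,V\rangle$ *satisfies* $\Omega$ if, for some $Y$, the family $\{R^{Y,A}_{P,V}:A\in Rel^Y_{P,V}\}$ is non-empty and has no least element.

We fix an operator $\mathsf f\in\mathsf F_{\mathsf{SP}}$ for simultaneous forgetting. That is, $\mathsf f(P,V)$ is a program over $\Sigma\setminus V$ such that

$$\langle X,Y\rangle\models \mathsf f(P,V)\iff Rel^Y_{P,V}\neq\emptyset\ \text{ and }\ X\in R^{Y,A}_{P,V}\text{ for all }A\in Rel^Y_{P,V}.\tag{1}$$

We use three published facts.

- **(F1)** $\mathsf f_{SP}(P,q)\equiv\mathsf f(P,\{q\})$ (Berthold et al. 2019a, Thm. 1).
- **(F2)** $\mathcal{AS}(P\cup R)_{\parallel V}\subseteq\mathcal{AS}(\mathsf f(P,V)\cup R)$ for all $R$ over $\Sigma\setminus V$ (Gonçalves et al. 2017, Thm. 3).
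- **(F3)** A strongly persistent result exists iff $\langle P,V\rangle$ does not satisfy $\Omega$, and then $\mathsf f(P,V)$ is one (Gonçalves et al. 2016).

Nothing about $\mathsf f_{SP}$ other than (F1) is needed. Note also that $\Omega$ is never satisfied when $\Sigma\setminus V=\{a\}$. In that case each set $R^{Y,A}_{P,V}$ with $A$ relevant is $\{Y\}$ or $\{\emptyset,Y\}$, and these are comparable.

## 3 Iterated Forgetting

### 3.1 On the Order of Forgetting

**Definition 1.** An *order* of $V$ is a sequence $\sigma=(q_1,\dots,q_k)$ listing $V$ without repetition. Its *prefixes* are the sets $\{q_1,\dots,q_i\}$ for $0\le i\le k$. Let

$$\mathsf f^\sigma(P)=\mathsf f_{SP}(\cdots\mathsf f_{SP}(P,q_1)\cdots,q_k).$$

The order $\sigma$ is *exact* for $P$ if $\mathsf f^\sigma(P)\equiv\mathsf f(P,V)$.

Strongly persistent results are unique up to $\equiv$. So whenever one exists, $\sigma$ is exact iff $\mathsf f^\sigma(P)$ is one.

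**Example 1.** Forgetting $q$ from the program of Sec. 1 yields

$$s\leftarrow a\qquad s\leftarrow not\ not\ s\qquad a\leftarrow s,\ not\ not\ a .$$

Originally, $s$ could be derived when $q$ was true, and $a$ could be derived from $s$ when $q$ was false. The two derivations can now be joined, which creates the answer set $\{s,a\}$. By (F2), no later step can remove it.

The effect of many such steps is easiest to describe when one remaining atom forces all the atoms to be forgotten.

**Definition 2.** A program $P$ is *saturated* for $V$ by $a\in\Sigma\setminus V$ if all its classical models contain $a$, and $X\cap V=Y\cap V$ whenever $\langle X,Y\rangle\models P$ and $a\in X$.

**Definition 3.** Let $\sigma=(q_1,\dots,q_k)$ be an order of $V$ and $X\subseteq Y\subseteq\Sigma\setminus V$. In the *$\sigma$-game from $\langle X,Y\rangle$*, the players There (he) and Here (she) build sets $B\subseteq A\subseteq V$. The atoms are *visited* in the reverse order $q_k,\dots,q_1$. At each atom, There decides whether to *offer* it, that is, to put it in $A$. If he does, Here decides whether to *take* it, that is, to put it in $B$. Here wins if $Y\cup A\not\models P$ or $\langle X\cup B,Y\cup A\rangle\models P$.

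**Proposition 1.** *Let $P$ be saturated for $V$, and let $\sigma$ be an order of $V$. Then $\langle X,Y\rangle\models\mathsf f^\sigma(P)$ iff $Y\cup A\models P$ for some $A\subseteq V$ and Here has a winning strategy in the $\sigma$-game from $\langle X,Y\rangle$.*

For such programs, (1) describes the same game, except that There reveals all of $A$ before Here moves. Iteration thus replaces one quantifier alternation by as many as there are atoms. This has a price.

**Theorem 1.** *Given a program $P$, a set $V\subseteq\Sigma$ and, in (a) and (d), an order $\sigma$ of $V$, each of the following problems is PSPACE-complete.*

- *(a) Is $\sigma$ exact for $P$?*
- *(b) Is some order of $V$ exact for $P$?*
- *(c) Is every order of $V$ exact for $P$?*
- *(d) Does $\mathsf f^\sigma(P)$ have an answer set?*

*Hardness holds even if $P$ is normal and $|\Sigma\setminus V|=1$.*

On these instances the intended result is comparatively easy to find. By (F3), it is determined by $\mathcal{AS}(P)_{\parallel V}$ and $\mathcal{AS}(P\cup\{a\leftarrow\})_{\parallel V}$, where $a$ is the remaining atom. Three NP queries suffice to compute both.

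The exact orders also have no structure in general. There may be none, or exactly one, or all but one.

**Theorem 2.** *Let $|V|\ge2$ and let $\mathcal S$ be any set of orders of $V$. There is a program $P$, over a larger signature, such that $\langle P,V\rangle$ does not satisfy $\Omega$ and the orders exact for $P$ are precisely those in $\mathcal S$.*

### 3.2 A Criterion on the Dependency Graph

In view of Thm. 1, we ask what can be guaranteed from the way the atoms of $V$ depend on each other.

**Definition 4.** A *graph on $V$* has directed *arcs* labelled $+$, $-$ or $--$, and undirected *$\vee$-edges* between distinct atoms. Loops and parallel arcs are allowed.

The graph $G_V(P)$ is defined as follows. For $p,q\in V$, it has an arc from $p$ to $q$ with label $\ell$ if $p\in B^\ell(r)$ and $q\in H(r)$ for some $r\in P$. It has a $\vee$-edge between any two atoms of $V$ that share a head. A program $P$ *conforms to* $G$ if $G_V(P)$ is a subgraph of $G$.

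Reachability always refers to paths of arcs, possibly of length zero.

**Definition 5.** A *choice* of $G$ is the set of atoms of either

- a $\vee$-edge, or
- a simple directed cycle that has an even number of arcs labelled $-$ and at least one arc not labelled $+$.

An order is *admissible* for $G$ if every prefix that contains a choice $C$ also contains all atoms reachable from $C$, and both ends of every $\vee$-edge.

For $V=\{q\}$, a choice is a self-cycle in the sense of Berthold et al. (2019a). Without $\vee$-edges, admissibility says that the last atom of a choice may be forgotten only after all other atoms that depend on the choice.

**Theorem 3.** *Let $G$ be a graph on $V$. An order $\sigma$ is exact for all programs conforming to $G$ iff it is admissible for $G$.*

*If it is not admissible, there is a conforming program $P$ over $V\cup\{a\}$ such that $\{a\}\in\mathcal{AS}(\mathsf f^\sigma(P))$, although no answer set of $P$ contains $a$.*

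The counterexample has one remaining atom. So the criterion stays the same if we only consider instances that have a strongly persistent result.

**Example 2.** The graph of the program in Sec. 1 has a loop labelled $--$ at $q$ and an arc from $q$ to $s$. Its only choice is $\{q\}$. Hence $(s,q)$ is admissible and $(q,s)$ is not.

To say when admissible orders exist, let $D_\vee$ be the set of atoms reachable from ends of $\vee$-edges. The *blocks* of $G$ are $D_\vee$, if it is non-empty, and the strongly connected components outside $D_\vee$.

**Proposition 2.** *A graph has an admissible order iff each block has an atom that belongs to all choices contained in that block. For graphs without a cycle consisting only of $+$ arcs, one can test admissibility, and find an admissible order if there is one, in polynomial time.*

### 3.3 Repairing the Iteration

Some programs have no exact order at all. In Ex. 1, the harm came from losing track of which derivation belonged to which value of $q$. We can keep that information in a temporary atom on which nothing depends.

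**Definition 6.** For $K\subseteq V$, let $\hat K=\{\hat q:q\in K\}$ consist of fresh atoms, and let

$$P^{[K]}=P\cup\{\,\hat q\leftarrow not\ q\,;\ \ \leftarrow q,\hat q\ \ :\ q\in K\}.$$

**Theorem 4.** *Let $P$ be a program, and let $K\subseteq V$ intersect every choice of $G_V(P)$. Let $\sigma$ be any order of $V$ followed by any order of $\hat K$. Then*

$$\mathsf f^\sigma(P^{[K]})\equiv\mathsf f(P,V).$$

*In particular, $\mathsf f^\sigma(P^{[K]})$ is a strongly persistent result for $\langle P,V\rangle$ whenever one exists.*

The set $K=V$ always qualifies. Adding $2|V|$ normal rules and calling $\mathsf f_{SP}$ a total of $2|V|$ times is therefore a syntactic operator in $\mathsf F_{\mathsf{SP}}$ for arbitrary sets of atoms. It needs neither a test of $\Omega$ nor an analysis of the graph.

**Example 3.** Add $\hat q\leftarrow not\ q$ and $\leftarrow q,\hat q$ to the program of Sec. 1. Both $(s,q,\hat q)$ and $(q,s,\hat q)$ now give a program strongly equivalent to the empty one.

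## 4 Related Work

For knowledge forgetting (Wang et al. 2014) and for the operator of Delgrande and Wang (2015), a set can be forgotten atom by atom in any order. These operators do not aim at strong persistence.

That strongly persistent forgetting does not decompose in this way is known (Gonçalves et al. 2020; Berthold 2022). The closest work is that of Berthold (2022), who constructs dedicated syntactic operators for sets, including one in $\mathsf F_{\mathsf{SP}}$. Berthold (2024) treats the relativized notion of Saribatur and Woltran (2024). The existence of a syntactic operator for sets is thus not new. What Thm. 4 adds is that any single-atom operator satisfying (F1) provides one as a black box. To our knowledge, neither the complexity of iteration nor the set of exact orders has been determined before. The completeness results of Gonçalves et al. (2017) and of Saribatur and Woltran (2024) concern simultaneous forgetting and lie within the polynomial hierarchy.

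A second line of work extends the language so that forgetting is always possible, using forks (Aguado et al. 2019, 2024) or anonymous cycles (Berthold et al. 2019b). Like anonymous cycles, our temporary atoms record which alternative was chosen. Unlike them, they are ordinary atoms and do not occur in the final result.

Our proofs adapt several known techniques. Def. 2 is a form of the saturation technique of Eiter and Gottlob (1995). The use of two Horn atoms per quantifier in Thm. 1 resembles the extended quantified Horn formulas of Kleine Büning et al. (1995). Lemma 2 is a version, for relevant sets, of the fact that multiple stable models require even cycles (You and Yuan 1994; Lin and Zhao 2004). Lemma 3 uses the context programs of Lifschitz et al. (2001).

## 5 Conclusions

Iterating $\mathsf f_{SP}$ can evaluate arbitrary quantified Boolean formulas, and so deciding which orders are correct is PSPACE-complete. Admissibility is the best guarantee that the dependency graph can give. Temporary complements, forgotten last, remove the dependence on the order.

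We have not bounded the size of the intermediate programs. Thm. 4 leaves the order of $V$ free, so it would be useful to know how to choose it, and $K$, to keep these programs small.

## References

- Aguado, F., Cabalar, P., Fandinno, J., Pearce, D., Pérez, G., and Vidal, C. 2019. Forgetting auxiliary atoms in forks. *Artif. Intell.* 275.
- Aguado, F., Cabalar, P., Fandinno, J., Pearce, D., Pérez, G., and Vidal, C. 2024. Syntactic ASP forgetting with forks. *Artif. Intell.* 326.
- Berthold, M. 2022. On syntactic forgetting with strong persistence. In *Proc. KR*.
- Berthold, M. 2024. On syntactic forgetting with relativized strong persistence. In *Proc. NMR*.
- Berthold, M., Gonçalves, R., Knorr, M., and Leite, J. 2019a. A syntactic operator for forgetting that satisfies strong persistence. *TPLP* 19. arXiv:1907.12501.
- Berthold, M., Gonçalves, R., Knorr, M., and Leite, J. 2019b. Forgetting in answer set programming with anonymous cycles. In *Proc. EPIA*.
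- Cabalar, P. and Ferraris, P. 2007. Propositional theories are strongly equivalent to logic programs. *TPLP* 7.
- Delgrande, J. and Wang, K. 2015. A syntax-independent approach to forgetting in disjunctive logic programs. In *Proc. AAAI*.
- Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Ann. Math. Artif. Intell.* 15.
- Gonçalves, R., Knorr, M., and Leite, J. 2016. You can't always forget what you want: On the limits of forgetting in answer set programming. In *Proc. ECAI*.
- Gonçalves, R., Knorr, M., and Leite, J. 2023. Forgetting in answer set programming – a survey. *TPLP* 23.
- Gonçalves, R., Knorr, M., Leite, J., and Woltran, S. 2017. When you must forget: Beyond strong persistence when forgetting in answer set programming. *TPLP* 17.
- Gonçalves, R., Knorr, M., Leite, J., and Woltran, S. 2020. On the limits of forgetting in answer set programming. *Artif. Intell.* 286.
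- Kleine Büning, H., Karpinski, M., and Flögel, A. 1995. Resolution for quantified Boolean formulas. *Inf. Comput.* 117.
- Knorr, M. and Alferes, J. J. 2014. Preserving strong equivalence while forgetting. In *Proc. JELIA*.
- Lifschitz, V., Pearce, D., and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Trans. Comput. Log.* 2.
- Lin, F. and Zhao, X. 2004. On odd and even cycles in normal logic programs. In *Proc. AAAI*.
- McCuaig, W. 2004. Pólya's permanent problem. *Electron. J. Combin.* 11.
- Robertson, N., Seymour, P. D., and Thomas, R. 1999. Permanents, Pfaffian orientations, and even directed circuits. *Ann. of Math.* 150.
- Saribatur, Z. G. and Woltran, S. 2024. A unified view on forgetting and strong equivalence notions in answer set programming. In *Proc. AAAI*.
- Stockmeyer, L. and Meyer, A. 1973. Word problems requiring exponential time. In *Proc. STOC*.
- Wang, Y., Zhang, Y., Zhou, Y., and Zhang, M. 2014. Knowledge forgetting in answer set programming. *JAIR* 50.
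- You, J.-H. and Yuan, L.-Y. 1994. A three-valued semantics for deductive databases and logic programs. *J. Comput. Syst. Sci.* 49.

## Appendix A Proofs

The proofs of Thms. 3 and 4 use three lemmas, which are proved independently at the end.

### Proof of Proposition 1

We use induction on $k=|V|$. The case $k=0$ is immediate.

Let $k\ge1$, $q=q_k$ and $Q=\mathsf f^{(q_1,\dots,q_{k-1})}(P)$. The program $P$ is also saturated for $V\setminus\{q\}$, so the induction hypothesis describes $Q$. Put $\mathcal T=\{A\subseteq V:Y\cup A\models P\}$.

From a position with equal components, Here wins by taking everything offered. So, for $T\subseteq\{q\}$, we have $Y\cup T\models Q$ iff $T=A\cap\{q\}$ for some $A\in\mathcal T$.

Next, $\langle Y,Y\cup\{q\}\rangle\not\models Q$. Otherwise some $A\in\mathcal T$ contains $q$, and hence $a\in Y$. There can then offer $A\setminus\{q\}$. By saturation Here loses, because $q$ is missing from the first component. It follows that

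$$Rel^Y_{Q,\{q\}}=\{A\cap\{q\}:A\in\mathcal T\}.$$

By (F1), (1) and the induction hypothesis, $\langle X,Y\rangle\models\mathsf f^\sigma(P)$ iff $\mathcal T\ne\emptyset$ and, for each $T\in Rel^Y_{Q,\{q\}}$, there is $S\subseteq T$ such that Here wins the remaining game from $\langle X\cup S,Y\cup T\rangle$. After any other first move $T$, There cannot reach a member of $\mathcal T$ and loses. This is the claim. ∎

### Proof of Theorem 1

**Membership.** By (F1) and (1), whether $\langle X,Y\rangle\models\mathsf f_{SP}(Q,q)$ is determined by which of the following are HT-models of $Q$, where $Zq$ abbreviates $Z\cup\{q\}$:

$$\langle Y,Y\rangle,\ \langle Yq,Yq\rangle,\ \langle Y,Yq\rangle,\ \langle X,Y\rangle,\ \langle X,Yq\rangle,\ \langle Xq,Yq\rangle .$$

A recursion of depth $|V|$ therefore decides $\langle X,Y\rangle\models\mathsf f^\sigma(P)$ in polynomial space. Condition (1) can also be evaluated in polynomial space. It remains to loop over all pairs $\langle X,Y\rangle$ and, for (b) and (c), over all orders.

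**Hardness.** Call $P$ a *test program* if $\Sigma\setminus V=\{a\}$, $P$ is saturated by $a$, and $P$ has a classical model but no answer set.

Let $A\cup\{a\}$ be a model of a test program. By saturation, $A$ is relevant. The reduct has a smaller model, which by saturation omits $a$. So (1) gives $\mathsf f(P,V)\equiv\{\leftarrow not\ a\}$. By Prop. 1,

$$\mathsf f^\sigma(P)\equiv\begin{cases}\{\leftarrow not\ a\}&\text{if Here wins the }\sigma\text{-game from }\langle\emptyset,\{a\}\rangle,\\ \{a\leftarrow\}&\text{otherwise.}\end{cases}$$

Thus Here wins iff $\sigma$ is exact, and iff $\mathsf f^\sigma(P)$ has no answer set. All games below start from $\langle\emptyset,\{a\}\rangle$. When describing a strategy for Here, we may assume that There builds a model, since she wins otherwise.

Truth of closed prenex quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer 1973). As PSPACE is closed under complement, we may take the matrix in DNF and reduce from either truth or falsity. We write $\Phi(\cdots)$ for the formula left after assigning the listed values to the first variables of $\Phi$.

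**First reduction: (a), (b) and (d).** Let $\Phi=\mathsf Q_1u_1\cdots\mathsf Q_nu_n\,\psi$, with $\mathsf Q_1=\forall$ and $\psi$ in DNF. We construct a normal test program and an order $\sigma$ such that Here wins for $\sigma$ if $\Phi$ is false, and There wins for every order if $\Phi$ is true.

Let $U=\{u_1,\dots,u_n\}$, $E_i=\{e_j^0,e_j^1:1\le j\le i\}$ and $E=E_n$. The set $V$ consists of $w_1,\dots,w_n$ and of a *pair* $z,\bar z$ for each $z\in\{m\}\cup U\cup E$. We write $w_0$ for $a$. Define

$$Ch(z)=\{z\leftarrow not\ \bar z;\ \ \bar z\leftarrow not\ z;\ \ \leftarrow z,\bar z\},\qquad Lp(z)=\{z\leftarrow\bar z;\ \ \bar z\leftarrow z;\ \ z\leftarrow a\}.$$

The program contains $\leftarrow not\ a$, the rules $Ch(m)$, and $w_i\leftarrow a$ for $1\le i\le n$. It further contains the following rules, for $1\le i\le n$, with $m$ added to every body:

- $Ch(u)$ for $u\in U$, and $Lp(e)$ for $e\in E$;
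- **(E1)** $e_i^1\leftarrow w_i,u_i$ and $e_i^0\leftarrow w_i,\bar u_i$;
- **(E2)** $w_{i-1}\leftarrow e_i^0,e_i^1$ if $\mathsf Q_i=\forall$, and both $w_{i-1}\leftarrow e_i^0$ and $w_{i-1}\leftarrow e_i^1$ if $\mathsf Q_i=\exists$;
- **(E3)** $w_n\leftarrow t$ for each term $t$ of $\psi$, with $\neg u_j$ written as $\bar u_j$.

Finally, it contains the following rules, with $\bar m$ added to every body:

- $Ch(e)$ for $e\in E$, and $Lp(u)$ for $u\in U$;
- **(O1)** $u_i\leftarrow e$ for each $e\in E_i$;
- **(O2)** $a\leftarrow u_i,\{\bar e:e\in E_i\}$.

The rules guarded by $m$ evaluate $\Phi$. Those guarded by $\bar m$ check the order.

*This is a test program.* Its classical models contain $a$, all $w_i$, and exactly one of $m,\bar m$, called the *mode*. In mode $m$ they contain exactly one atom of each pair from $U$, and both atoms of each pair from $E$. In mode $\bar m$ the roles of $U$ and $E$ are exchanged. Every such set is a model.

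Fix a model $A\cup\{a\}$. Call an atom of $A$ *selected* if it belongs to a pair whose other atom is not in $A$. Call a pair *full* if it lies in $A$. In mode $m$, let $b_i=1$ if $u_i$ is selected, and $b_i=0$ otherwise.

A subset of $A\cup\{a\}$ that satisfies the reduct contains all selected atoms. If it also contains $a$, it contains everything. So the program is saturated. For $B\subseteq A$, we have $\langle B,A\cup\{a\}\rangle\models P$ iff

> $(\ast)$ $B$ contains all selected atoms, contains both or neither of the atoms of each full pair, and satisfies (E1)–(E3) in mode $m$, or (O1)–(O2) in mode $\bar m$.

Such a $B$ always exists. In mode $m$, remove the pair $e_1^{1-b_1}$ from $A$. In mode $\bar m$, remove the pairs $u_i$ with $A\cap E_i=\emptyset$. Hence there is no answer set.

*Suppose $\Phi$ is false.* Let $\sigma$ be the order that visits $m,\bar m$ and then, for $i=1,\dots,n$,

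$$e_i^0,\ \bar e_i^0,\ e_i^1,\ \bar e_i^1,\ u_i,\ \bar u_i,\ w_i .$$

Here learns the mode first, and she takes all selected atoms.

In mode $m$, she takes the pair $e_i^b$ iff $\Phi(b_1,\dots,b_{i-1},b)$ is true, and $w_i$ iff $\Phi(b_1,\dots,b_i)$ is true. Since $\Phi$ is false, the absence of $w_0$ follows the same pattern. So (E1)–(E3) hold.

In mode $\bar m$, she takes the pair $u_i$ iff $A\cap E_i\neq\emptyset$. So (O1) and (O2) hold.

Each decision uses only earlier moves, and Here wins.

*Suppose $\Phi$ is true,* and consider any order. A pair is *reached* when the first of its atoms is visited. Here *drops* a full pair if she does not take that first atom. There are two cases.

1. For some $i$ and $e\in E_i$, the pair $u_i$ is reached before the pair $e$.

   There builds a model of mode $\bar m$ and selects $\bar e'$ for all $e'\in E\setminus\{e\}$. He selects $e$ if Here has dropped the pair $u_i$, and $\bar e$ otherwise. If $B$ meets the first two conditions of $(\ast)$, it violates (O1) in the former case and (O2) in the latter.

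2. For every $i$, all pairs from $E_i$ are reached before the pair $u_i$.

   There builds a model of mode $m$. Recursively, let $b_i$ be the least $b$ such that Here drops the pair $e_i^b$ and $\Phi(b_1,\dots,b_{i-1},b)$ is true. Let $b_i=0$ if there is no such $b$. This value depends only on her decisions on the pairs from $E_i$, so There knows it when the pair $u_i$ is reached, and he selects accordingly.

   Assume that $(\ast)$ holds at the end. We show by induction that $\Phi(b_1,\dots,b_i)$ is true and $w_i\notin B$. This is clear for $i=0$. Assume it for $i-1$. If $\mathsf Q_i=\forall$, both values of $u_i$ keep the formula true, and by (E2) one of the pairs $e_i^0,e_i^1$ was dropped. If $\mathsf Q_i=\exists$, some value keeps it true, and by (E2) both were dropped. In either case $\Phi(b_1,\dots,b_i)$ is true and $e_i^{b_i}\notin B$. Then (E1) gives $w_i\notin B$. For $i=n$, this contradicts (E3).

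So There wins for every order.

**Second reduction: (c).** Let $\Phi=\forall u_1\exists y_1\cdots\forall u_n\exists y_n\,\psi$, with $n\ge1$ and $\psi$ in DNF. We construct a normal test program such that There wins for some order if $\Phi$ is true, and Here wins for every order if $\Phi$ is false.

The set $V$ consists of the atoms $z^b_{i,c}$ with *level* $0\le i\le n$, $c\in\{0,1\}^2$ and $b\in\{0,1\}$. For $i\geq1$, the index $c$ stands for values of $(u_i,y_i)$. Let

$$[i,c]=\{not\ z^0_{i,c'}:c'\neq c\}.$$

For a term $t$ of $\psi$, obtain $t^*$ by replacing each literal on $u_i$ or $y_i$ by the literals $not\ z^0_{i,c}$ for all $c$ that falsify it. The program consists of $\leftarrow not\ a$ and all instances of

$$\begin{aligned}
z^b_{i,c}&\leftarrow a,[i,c] &&\\
&\leftarrow z^b_{i,c},\,z^{b'}_{i,c'} &&(c\neq c')\\
a&\leftarrow z^0_{0,c},\,z^1_{0,c} &&\\
z^b_{i-1,c}&\leftarrow[i-1,c],\ z^0_{i,(b,d)},\ z^1_{i,(b,d)} &&(1\le i\le n,\ d\in\{0,1\})\\
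z^b_{n,c}&\leftarrow[n,c],\ t^* &&(t\text{ a term of }\psi).
\end{aligned}$$

A classical model consists of $a$ and, for each level $i$, the two atoms $z^0_{i,c_i},z^1_{i,c_i}$ for exactly one $c_i=(b_i,d_i)$. All such sets are models. The first group of rules makes the program saturated.

Fix a model $A\cup\{a\}$ and write $z_i^b$ for $z^b_{i,c_i}$. Call level $i$ *complete* if $z_i^0,z_i^1\in B$. For $B\subseteq A$, we have $\langle B,A\cup\{a\}\rangle\models P$ iff

- $(\alpha)$ level $0$ is not complete;
- $(\beta)$ if level $i\ge1$ is complete, then $z_{i-1}^{b_i}\in B$;
- $(\gamma)$ if $\Phi(c_1,\dots,c_n)$ is true, then level $n$ is complete.

The set $B=A\setminus\{z_0^{1-b_1}\}$ satisfies these conditions. So there is no answer set, and we have a test program.

*Suppose $\Phi$ is true.* Let the levels be visited in the order $0,\dots,n$. There picks any $c_0$. He maintains that $\Phi(c_1,\dots,c_i)$ is true and that, unless Here has already lost, level $i$ is not complete. For $i=0$ this is $(\alpha)$. If Here did not take $z_i^b$, where $i<n$, he picks $c_{i+1}=(b,d)$ with $\Phi(c_1,\dots,c_{i+1})$ true, and $(\beta)$ preserves the invariant. At $i=n$, condition $(\gamma)$ fails.

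*Suppose $\Phi$ is false,* and consider any order. Let $t_i$ be the first time at which an atom of level $i$ is offered. At time $t_i$, Here knows which $t_j$ have passed, their order, and the corresponding $c_j$, including $c_i$. She then fixes her decision on both $z_i^0$ and $z_i^1$ by the first applicable clause.

1. If $i<n$ and $t_{i+1}<t_i$, she takes only $z_i^{b_{i+1}}$.
2. If $t_0<\dots<t_i$ and $i<n$, she takes $z_i^b$ iff $\Phi(c_1,\dots,c_i,(b,d))$ is true for some $d$. If $t_0<\dots<t_i$ and $i=n$, she takes both if $\Phi(c_1,\dots,c_n)$ is true, and neither otherwise.
3. Otherwise she takes both.

Clauses 1 and 2 give:

> $(\dagger)$ if $t_0<\dots<t_i$ and $\Phi(c_1,\dots,c_i)$ is false, then level $i$ is not complete.

Condition $(\alpha)$ is $(\dagger)$ for $i=0$. Condition $(\gamma)$ holds because level $n$ uses clause 2 or 3. For $(\beta)$, suppose $z_{i-1}^{b_i}\notin B$. Then level $i-1$ used clause 2. Hence $t_0<\dots<t_{i-1}<t_i$, and $\Phi(c_1,\dots,c_i)$ is false. By $(\dagger)$, level $i$ is not complete. So Here wins.

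Both constructions take polynomial time. ∎

### Proof of Theorem 2

Let $\Sigma=V\cup\{a\}\cup\{b_\tau:\tau\notin\mathcal S\}$, where $\tau$ ranges over the orders of $V$. For $\tau\notin\mathcal S$, let $z_1,\dots,z_k$ be $\tau$ reversed. Call a pair of sets $B\subseteq A\subseteq V$ a *$\tau$-trap* if $z_1\in A$ and, for all $j<k$,

$$z_{j+1}\in A\iff z_j\in B .$$

Consider the pairs $\langle X\cup B,Y\cup A\rangle$ with $B\subseteq A\subseteq V$ and $X\subseteq Y=\{a,b_\tau\}$ for some $\tau\notin\mathcal S$, such that

- if $a\in X$, then $B=A$;
- if $a\notin X$, then $(B,A)$ is not a $\tau$-trap.

With each $\langle Z',Z\rangle$, this set contains $\langle Z,Z\rangle$. Every set with that property is the set of HT-models of a program (Cabalar and Ferraris 2007). Let $P$ be such a program. It is saturated by $a$.

For each $A$, some $B\subseteq A$ avoids the $\tau$-traps: take $B=\{z_1\}$ if $z_1\in A$ and $z_2\notin A$, and $B=\emptyset$ otherwise. So for $Y=\{a,b_\tau\}$, every $A$ is relevant and $R^{Y,A}_{P,V}=2^Y$. For all other $Y$, no set is relevant. Hence $\Omega$ is not satisfied.

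From a position with $a\in X$, Here wins by taking everything. By Prop. 1, an order $\sigma$ is therefore exact iff, for each $\tau\notin\mathcal S$, Here can avoid the $\tau$-traps in the $\sigma$-game.

If $\sigma=\tau$, There forces a trap by following its definition. If $\sigma\ne\tau$, some $z_{j+1}$ is visited before $z_j$. Here then takes each of $z_1,\dots,z_{j-1}$ when it is offered. She takes $z_j$, when it is offered, iff $z_{j+1}$ was not offered. In a trap we would successively obtain $z_1,\dots,z_j\in A$, and the condition for $j$ would fail. So $\sigma$ is exact iff $\sigma\in\mathcal S$. ∎

### Proof of Theorem 3

**Admissible orders are exact.** Let $P$ conform to $G$ and let $\sigma$ be admissible. We verify the hypothesis of Lemma 1 for each proper prefix $W$ and the atom $q$ that follows it. Exactness then follows by induction from (F1) and $\mathsf f(P,\emptyset)\equiv P$.

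Let $A,A'\in Rel^{Y\cup\{q\}}_{P,W}$, $X\subseteq Y$, $B\subseteq A$ and $B'\subseteq A'$ satisfy

$$\langle X\cup B,\ Y\cup\{q\}\cup A\rangle\models P,\qquad\langle X\cup\{q\}\cup B',\ Y\cup\{q\}\cup A'\rangle\models P .$$

We need $B''\subseteq A'$ with $\langle X\cup B'',Y\cup\{q\}\cup A'\rangle\models P$.

If $W$ contains no choice of $G$, then $A=A'$ by Lemma 2, and $B''=B$ will do.

Otherwise, let $D$ be the set of atoms reachable from choices contained in $W$. By admissibility, $D\subseteq W$. Moreover, every $\vee$-edge is a choice contained in $W$, and so lies in $D$. By Lemma 2, the sets $A$ and $A'$ agree outside $D$. Put

$$B''=B'\cap(B\cup D),\qquad N=(W\cup\{q\})\setminus D .$$

Let $r$ be a rule that survives in the reduct for $Y\cup\{q\}\cup A'$ and has $B^+(r)\subseteq X\cup B''$. Then $H(r)$ meets $X\cup\{q\}\cup B'$. We show that it meets $X\cup B''$.

- Suppose $H(r)\cap N=\emptyset$. The two sets differ only in atoms of $N$, so we are done.
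- Suppose $h\in H(r)\cap N$. Since $h\notin D$, it is the only atom of $V$ in $H(r)$, and no atom of $D$ occurs in the body of $r$. So $r$ also survives in the reduct for $Y\cup\{q\}\cup A$, and $B^+(r)\subseteq X\cup B$. Thus $H(r)$ meets $X\cup B$. If it does not meet $X$, then $h\in B$. In particular $h\neq q$, so also $h\in B'$. Hence $h\in B''$.

**Other orders are not.** Let the prefix $W$ and the choice $C\subseteq W$ violate admissibility. We construct a conforming program $P$ over $V\cup\{a\}$ with two properties:

- no answer set of $P$ contains $a$;
- $\mathsf f(P,W)$ has an answer set $Y$ that contains $a$.

Lemma 3, followed by (F2) for the remaining steps, then gives $\{a\}\in\mathcal{AS}(\mathsf f^\sigma(P))$. On the other hand, $\{a\}\notin\mathcal{AS}(\mathsf f(P,V))$ by (F3), since only one atom remains.

The *rule of an arc* from $x$ to $y$ is $y\leftarrow x$, $y\leftarrow not\ x$ or $y\leftarrow not\ not\ x$, according to its label. Let $P_C$ consist of the rules of the cycle that defines $C$, or of $x\vee y\leftarrow$ if $C=\{x,y\}$ is a $\vee$-edge. This program has no positive cycle, so its answer sets are its supported models. There are exactly two, and they are complementary in $C$. For a cycle, this is because the number of $-$ arcs is even.

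*Case 1: an atom outside $W$ is reachable from $C$.* Take a shortest path from $C$ to an atom $s\notin W$. Let its last arc lead from $v\in W$ to $s$, with rule $s\leftarrow L$. Let $P_0$ consist of $P_C$ and the rules of the other arcs of the path. Each of these rules defines a new atom. So $P_0$ has exactly two answer sets $A_1,A_2\subseteq W$, and they differ on $v$. Let $L$ be true in $A_1$. Put $\bar L=v$ if $L$ is $not\ v$, and $\bar L=not\ v$ otherwise. Define

$$P=P_0\cup\{s\leftarrow L;\ \ s\leftarrow a;\ \ a\leftarrow s,\bar L\}.$$

In an answer set $M$ containing $a$, the literal $\bar L$ would be true and $L$ false. Then $M\setminus\{a,s\}$ would satisfy $P^M$, a contradiction.

For $Y=\{a,s\}$ we have $Rel^Y_{P,W}=\{A_1,A_2\}$. The only subset of $A_i$ that satisfies $P_0^{A_i}$ is $A_i$ itself. Hence

$$R^{Y,A_1}_{P,W}=\{\{s\},Y\},\qquad R^{Y,A_2}_{P,W}=\{\emptyset,Y\}.$$

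By (1), $Y\in\mathcal{AS}(\mathsf f(P,W))$.

*Case 2: there is a $\vee$-edge $\{v,s\}$ with $s\notin W$ and $v\in C$.* Define

$$P=P_C\cup\{s\vee v\leftarrow;\ \ s\leftarrow a;\ \ a\leftarrow s,v\}.$$

An answer set $M$ containing $a$ would contain $v$, and again $M\setminus\{a,s\}$ would satisfy $P^M$. Let $A_1\not\ni v$ and $A_2\ni v$ be the answer sets of $P_C$. For $Y=\{a,s\}$, the relevant sets and the sets $R^{Y,A_i}_{P,W}$ are as in Case 1.

*Case 3: there is a $\vee$-edge $\{v,s\}$ with $s\notin W$ and $v\notin C$.* Pick $c\in C$ and define

$$P=P_C\cup\{s\vee v\leftarrow;\ \ s\leftarrow a;\ \ v\leftarrow a;\ \ a\leftarrow v,c;\ \ a\leftarrow s,not\ c\}.$$

A model $M$ containing $a$ also contains $s$ and $v$. Its reduct is satisfied by $M\setminus\{a,v\}$ if $c\in M$, and by $M\setminus\{a,s\}$ otherwise. So $M$ is not an answer set.

For $Y=\{a,s,v\}\setminus W$, the relevant sets are the two answer sets of $P_C$, each extended by $\{v\}\cap W$. The one containing $c$ has $R^{Y,A}_{P,W}=\{\{s\},Y\}$. The other has $R^{Y,A}_{P,W}=\{\{v\}\setminus W,\ Y\}$. Their intersection is $\{Y\}$, so $Y\in\mathcal{AS}(\mathsf f(P,W))$. ∎

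### Proof of Proposition 2

The blocks partition $V$, and every choice lies within one block.

Let $\sigma$ be admissible. Let $z$ be the last atom of a block in $\sigma$, and let $W$ be the prefix just before $z$. Suppose that a choice $C$ in this block avoids $z$, so that $C\subseteq W$. If the block is a strongly connected component, then $z$ is reachable from $C$. If it is $D_\vee$, then $W$ contains all $\vee$-edges, and $z$ is reachable from one of them. In both cases admissibility gives $z\in W$, a contradiction.

Conversely, list $D_\vee$ first. Then list the other blocks so that each comes after all other blocks reachable from it. Within each block, put last an atom that belongs to all its choices. A prefix containing a choice then contains the whole block of that choice and all earlier blocks. So the order is admissible.

Now assume that no cycle consists only of $+$ arcs. To test whether a set $Z\subseteq V$ contains a choice, first look for a $\vee$-edge in $Z$. Then, in the subgraph induced by $Z$, replace each $-$ arc by a path of length 3 and each other arc by a path of length 4, and test for a simple directed cycle of even length. This can be decided in polynomial time (Robertson et al. 1999; McCuaig 2004).

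Applying the test to each block with one atom removed finds an admissible order if there is one. A given order is admissible iff each prefix $W$ passes two checks:

- if $W$ contains a choice, then $D_\vee\subseteq W$;
- the set of atoms of $W$ from which an atom outside $W$ is reachable contains no choice.

Both are instances of the same test. ∎

### Proof of Theorem 4

For $Z\subseteq\Sigma$, let $\kappa(Z)=\{\hat q:q\in K\setminus Z\}$. The HT-models of $P^{[K]}$ are exactly the pairs

$$\langle X\cup\kappa(Z),\ Z\cup\kappa(Z)\rangle\quad\text{with}\quad\langle X,Z\rangle\models P.\tag{2}$$

Hence $A\mapsto A\cup\kappa(A)$ is a bijection from $Rel^Y_{P,V}$ to $Rel^Y_{P^{[K]},V\cup\hat K}$, and it preserves the sets $R^{Y,A}$. By (1), $\mathsf f(P^{[K]},V\cup\hat K)\equiv\mathsf f(P,V)$.

It remains to show that $\sigma$ is exact for $P^{[K]}$. As before, we verify the hypothesis of Lemma 1 for each proper prefix $W$ and the next atom.

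Suppose the next atom is in $V$. Then $W\subseteq V$, so the atoms of $\hat K$ lie outside $W$. By (2), any two members $A,A'$ of one set $Rel^Z_{P^{[K]},W}$ agree on $K$. If they were distinct, Lemma 2 would give a choice of $G_V(P^{[K]})=G_V(P)$ inside their symmetric difference. This choice would be disjoint from $K$, which is impossible. So $A=A'$, and the hypothesis is trivial.

Suppose the next atom is some $\hat q$. By (2), no HT-model has $\hat q$ in its second component but not in its first. So the hypothesis holds vacuously.

The last claim of the theorem follows from (F3). ∎

### Auxiliary Lemmas

**Lemma 1.** *Let $W\subseteq\Sigma$ and $q\in\Sigma\setminus W$. Suppose that, for all $X\subseteq Y\subseteq\Sigma\setminus(W\cup\{q\})$ and all $A,A'\in Rel^{Y\cup\{q\}}_{P,W}$,*

$$X\in R^{Y\cup\{q\},A}_{P,W}\ \text{ and }\ X\cup\{q\}\in R^{Y\cup\{q\},A'}_{P,W}\quad\text{imply}\quad X\in R^{Y\cup\{q\},A'}_{P,W}.$$

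*Then $\mathsf f(\mathsf f(P,W),\{q\})\equiv\mathsf f(P,W\cup\{q\})$.*

*Proof.* Let $Q=\mathsf f(P,W)$ and fix $X\subseteq Y$. Put $\mathcal A_0=Rel^Y_{P,W}$ and $\mathcal A_1=Rel^{Y\cup\{q\}}_{P,W}$, and write $R_A$ for $R^{Y\cup\{q\},A}_{P,W}$. By definition,

$$Rel^Y_{P,W\cup\{q\}}=\mathcal A_0\cup\{A\cup\{q\}:A\in\mathcal A_1,\ Y\notin R_A\}.$$

By (1), $Rel^Y_{Q,\{q\}}$ contains $\emptyset$ iff $\mathcal A_0\neq\emptyset$. It contains $\{q\}$ iff $Y\notin R_A$ for some $A\in\mathcal A_1$. So one of the two families of relevant sets is empty iff the other is. We compare the conditions that their members impose on $X$ in (1).

If $\mathcal A_0\ne\emptyset$, then the set $\emptyset$ requires $\langle X,Y\rangle\models Q$. This is precisely what the members of $\mathcal A_0$ together require.

Suppose $\{q\}$ is relevant for $Q$. Each $R_A$ with $A\in\mathcal A_1$ contains $Y\cup\{q\}$. By the hypothesis with $Y$ in place of $X$, either all of them contain $Y$ or none does. Here none does, so $A\cup\{q\}$ is relevant for every $A\in\mathcal A_1$.

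These sets together require that each $R_A$ contain $X$ or $X\cup\{q\}$. The set $\{q\}$ requires that all $R_A$ contain $X$, or that all contain $X\cup\{q\}$. The second condition implies the first. Assume the first. If some $R_A$ contains $X$, then all do by the hypothesis. Otherwise all contain $X\cup\{q\}$. So the conditions coincide. ∎

**Lemma 2.** *Let $W\subseteq V$ and $A,A'\in Rel^Y_{P,W}$, and let $\Delta$ be the symmetric difference of $A$ and $A'$. Every atom of $\Delta$ is reachable in $G_V(P)$ from a choice contained in $\Delta$.*

*Proof.* We number the atoms of $A\setminus A'$ one at a time. Let $N\ne\emptyset$ be the set of those not yet numbered. Since $A$ is relevant, $(Y\cup A)\setminus N$ violates the reduct $P^{Y\cup A}$. Since $Y\cup A\models P$, there is therefore a rule $r$ whose body is true in $Y\cup A$ and for which

$$B^+(r)\cap N=\emptyset,\qquad\emptyset\ne H(r)\cap(Y\cup A)\subseteq N .$$

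Give the next number to an atom $u\in H(r)\cap N$. As $Y\cup A'\models r$, one of the following holds.

- $H(r)$ contains an atom of $Y\cup A'$. That atom lies in $A'\setminus A$, so $u$ is an end of a $\vee$-edge contained in $\Delta$.
- Some $p\in B^+(r)$ lies in $A\setminus A'$. It was numbered before $u$.
- Some $p\in B^{--}(r)$ lies in $A\setminus A'$.
- Some $p\in B^-(r)$ lies in $A'\setminus A$.

If the first case does not apply, fix such a $p$, together with its arc to $u$, as the *parent* of $u$. Treat $A'\setminus A$ symmetrically.

Follow parents from any atom of $\Delta$. We either arrive at an end of a $\vee$-edge contained in $\Delta$, or run into a simple cycle in $\Delta$. Along this cycle, precisely the $-$ arcs pass between $A\setminus A'$ and $A'\setminus A$, so their number is even. Not all its arcs are labelled $+$, since the parent along such an arc has a smaller number. So the cycle is a choice. ∎

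**Lemma 3.** *For every order $\rho$ of $W\subseteq\Sigma$, we have $\mathcal{AS}(\mathsf f(P,W))\subseteq\mathcal{AS}(\mathsf f^\rho(P))$.*

*Proof.* Let $Q=\mathsf f^\rho(P)$. Applying (F1) and (F2) at each step gives

$$\mathcal{AS}(P\cup R)_{\parallel W}\subseteq\mathcal{AS}(Q\cup R)\quad\text{for all }R\text{ over }\Sigma\setminus W.\tag{3}$$

Let $Y\in\mathcal{AS}(\mathsf f(P,W))$. By (1), there is some $A\in Rel^Y_{P,W}$. Then $Y\cup A$ is an answer set of $P\cup\{y\leftarrow\ :y\in Y\}$, and (3) gives $Y\models Q$.

Now let $X\subset Y$. By (1), there is a relevant $A$ with $X\notin R^{Y,A}_{P,W}$. Put

$$R=\{x\leftarrow\ :x\in X\}\cup\{y\leftarrow y':y,y'\in Y\setminus X\}.$$

The only subsets of $Y$ that satisfy $R$ are $X$ and $Y$. A proper subset of $Y\cup A$ satisfying the reduct of $P\cup R$ would thus contradict either $X\notin R^{Y,A}_{P,W}$ or the relevance of $A$. So $Y\cup A\in\mathcal{AS}(P\cup R)$, and (3) gives $Y\in\mathcal{AS}(Q\cup R)$. As $X\models R$, it follows that $\langle X,Y\rangle\not\models Q$. Hence $Y\in\mathcal{AS}(Q)$. ∎
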